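# Cost-effective Selection at the Optimal Ratio: A Deterministic Algorithm for Integer Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which sensors should be bought with a fixed budget? And how many candidate placements must a deterministic algorithm evaluate before it can guarantee the fraction $1-1/e$ of the best affordable reward?

We study nondecreasing submodular rewards on $n$ nodes with positive integer costs and a budget $B$ that pays for at most $k$ nodes. The CEF algorithm of Leskovec et al. guarantees $\frac12(1-1/e)$ with $O(nk)$ evaluations. The best deterministic algorithm we know for the optimal ratio $1-1/e$ needs $O(n^2)$.

For every fixed $\alpha>0$, we give a deterministic algorithm with ratio $1-1/e+\Omega_\alpha(1/k)$ that makes $O_\alpha(n^{1+\alpha}\min\{k,n^{2/3}\}\operatorname{polylog}B)$ evaluations, some of them on infeasible sets. For polynomially bounded integer costs, the exponent of the deterministic query complexity thus drops from $2$ to at most $5/3$. It is known to be at least $4/3$.

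**Keywords:** Submodular functions; Knapsack constraint; Query complexity.

## 1. INTRODUCTION

Leskovec et al. [11] showed that outbreak detection reduces to maximizing a submodular reward under a budget. Their Theorem 3 gives the ratio $\frac12(1-1/e)$ for the better of two greedy solutions. Since evaluating the reward is expensive, both the ratio and the number of evaluations matter.

The optimal ratio $1-1/e$ has so far required enumerating nodes of an optimal solution. The fastest deterministic algorithm of this kind is due to Jiang et al. [8] and makes $O(n^2)$ evaluations. They also prove a lower bound of $\Omega(n^{4/3})$ for unit costs, and leave the gap open.

We avoid enumerating nodes. Scale the budget to 1, and let $\sigma$ be the sum of the squared costs in an optimal solution. On a logarithmic scale, a greedy algorithm gains about $\sigma/2$ over $1-1/e$ because it moves in discrete steps. It then loses the budget it cannot spend, which may be about $\sigma$. We steer it so that the loss is smaller than the gain.

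The main contributions of this paper are:

- For integer costs, we reach the ratio $1-1/e$ deterministically, within a factor $n^\alpha\operatorname{polylog}B$ of the evaluations of CEF.
- For integer costs, we bound the number of evaluations by $n^{5/3+\alpha}\operatorname{polylog}B$, whatever the size of the solution.
- We introduce *guided runs*, which control the unspent budget of a greedy algorithm to within a fraction of one node.

## 2. BUDGETED SELECTION

### 2.1 Problem statement

We are given $n$ nodes, a nondecreasing submodular function $f$ with $f(\emptyset)=0$, and integer costs $1\le c(v)\le B$. A set $A$ is feasible if $c(A)\le B$. Let OPT be the best feasible value, and $k$ the largest size of a feasible set. Write $f(Y\mid A)=f(A\cup Y)-f(A)$.

As in [8], we count only evaluations of $f$, which may be made on any set.

### 2.2 Normalized instances

Replace the cost $c$ of the $i$-th node by $2n^2c+i$, and the budget by $B'=2n^2B+n^2$. The feasible sets are unchanged, and the costs become distinct. Add worthless nodes of costs $1,2,4,\dots\le B'$, so that an optimal set can be padded to cost exactly $B'$. Let $N$ be the new number of nodes, and divide all costs by $B'$.

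For a target $W\le\mathrm{OPT}$, replace $f$ by $\min\{f/W,1\}$. In this *normalized instance* the budget is 1, $f\le1$, and an unknown set $O$ has $c(O)=f(O)=1$. Either the original nodes of $O$ cost at least $1/2$, or a worthless one costs at least $1/4$. Hence $\sum_{o\in O}c(o)^2\ge1/(16k)$.

To *guess* a quantity is to try all candidates and keep the best feasible set found. Positive parameters are guessed within a factor $1+1/P$, for a constant $P$ chosen later. Let $\sigma$ be the guess for $\sum_O c(o)^2$, rounded up. Then $c(o)\le\sqrt\sigma$ on $O$. The nodes of $O$ costing more than $y$ number at most $\sigma/y^2$ and have total cost at most $\sigma/y$.

We *win* if we find a feasible $A$ with $-\ln(1-f(A))\ge1+\Omega(\sigma)$.

### 2.3 Properties of partial solutions

A *state* is a list of entries, each a node with a probability. An entry is *sure* if its probability is 1, and a *coin* otherwise. A node may be listed, and paid for, repeatedly. Let $R$ contain the entries independently, and put

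$$F=\mathbb Ef(R),\qquad \text{load}=\mathbb Ec(R),\qquad x=1-\text{load},$$
$$\text{excess}=-\ln(1-F)-\text{load},\qquad g(v)=\frac{\mathbb Ef(v\mid R)}{1-F}.$$

Computing $F$ takes $2^{\#\text{coins}}$ evaluations. Submodularity gives $\sum_Og(o)\ge1$. Adding a sure node of cost $c$ changes the excess by

$$-\ln(1-g)-c\ \ge\ (1+c)(g-c)+c^2/2. \tag{1}$$

Adding it as a coin of probability $\pi$ changes the excess by at least $\pi(g-c)$.

We remove coins in two ways. To *fix* a coin is to draw its outcome. To *merge* coins of total probability at most 1 is to draw at most one of them, with the same marginal probabilities. By submodularity and Jensen's inequality, neither lowers the expected excess. Randomness appears only in the analysis, since the algorithm tries every outcome.

LEMMA 1 (Sweep). *Let $A$ be a set, and let multipliers $\lambda(v)>0$ satisfy $\sum_{O\setminus A}\lambda(o)c(o)\le1-\eta$. With $O(N/\eta)$ evaluations we either win, or extend $A$ until its cost exceeds any prescribed value up to $1-\sqrt\sigma$. Each added node $v$ costs at most $\sqrt\sigma$ and raises $-\ln(1-f)$ by at least $\lambda(v)c(v)$.*

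*Proof.* Make passes over the nodes of cost at most $\sqrt\sigma$. If $1-f(A)=y$ at the start of a pass, add $v$ whenever $f(v\mid A)\ge\lambda(v)c(v)y$. After a complete pass, $1-f(A)\le\sum_Of(o\mid A)\le(1-\eta)y$. So $2/\eta$ complete passes win. ∎

Taking $\lambda\equiv1-\sqrt\sigma$ shows that a feasible set with excess at least $3\sqrt\sigma$ leads to a win.

## 3. PROPOSED ALGORITHM

### 3.1 Bounds for the algorithm

THEOREM 1. *For every $\alpha>0$ there are $\kappa>0$ and a deterministic algorithm that, for positive integer costs, returns a feasible set $A$ with*
$$f(A)\ge(1-1/e+\kappa/k)\,\mathrm{OPT}.$$
*It makes $O_\alpha\big(n^{1+\alpha}\min\{k,n^{2/3}\}\,(\log 2B)^{C}\big)$ evaluations, where $C$ is an absolute constant.*

The algorithm has one part for each range of $\sigma$. We may assume $\alpha\le1/4$.

LEMMA 2. *For every constant $\sigma_0>0$, if $\sigma\ge\sigma_0$ we can win with $O(N\log^3B')$ evaluations.*

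LEMMA 3. *If $\sigma\le10^{-5}N^{-2/3}$ we can win with $O(N^{5/3})$ evaluations.*

LEMMA 4. *There is $P=P(\alpha)$ such that, if $\sigma\le1/P$, we can win with $O(N^{1+2\alpha}\sigma^{-1}\operatorname{polylog}B')$ evaluations.*

*Proof of Theorem 1.* For each guess $\sigma\ge1/(16k)$, use Lemma 2 if $\sigma>1/P$, else Lemma 3 if it applies, else Lemma 4. Run Lemma 4 with $\alpha/3$ in place of $\alpha$. For some small $\kappa$, every target $W\le\mathrm{OPT}$ then yields value at least $(1-1/e+2\kappa/k)W$.

Let $W_0$ be the best singleton value. Binary search over a grid of ratio $1+\kappa/k$ in $[W_0,kW_0]$ finds a successful target $W\ge\mathrm{OPT}/(1+\kappa/k)$. ∎

### 3.2 An expensive optimal node

*Proof of Lemma 2.* Let $L$ be a large constant and $J=2L^2+1$. Let $o_1,\dots,o_J$ be the most expensive nodes of $O$ in decreasing order, padded with null nodes, and let $Y$ be the rest. Guess $\gamma\in[c(o_J),2c(o_J)]$ and $d\in[(1-1/L)c(Y),c(Y)]$.

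Run $L$ rounds, each with two steps.

1. For $j=1,\dots,J$, guess $\mathbb Ef(o_j\mid R)$, rounded down to a multiple of $1/(JL)$. Put the cheapest node with at least this marginal gain into slot $j$, as a coin of probability $1/L$.
2. Add sure nodes of cost at most $\gamma$ by threshold greedy, until they cost $d/L$. The density thresholds fall from $B'$ to $1/L$ by factors $1-1/L$.

Compare each gain with the marginal gains of $O$ at the end of the round. This gives $F_l-F_{l-1}\ge(1-F_l-O(1/L))/L$, and so $F_L\ge1-1/e-O(1/L)$.

The sure nodes cost at most $c(Y)+2Lc(o_J)$. Split slots $2,\dots,J$ into $L$ groups of $2L$, and drop the least valuable group. This loses at most $1/L$ and pays for the overshoot. Merge each remaining slot except the first. The best outcome is a set $A$ with $c(A)\le1-c(o_1)$.

Let $h(i)$ be the average value of $A$ together with $i$ of the $L$ nodes in slot 1, and let $I\sim\mathrm{Bin}(L,1/L)$. Then $\mathbb Eh(I)\ge1-1/e-O(1/L)$. With $\Delta=h(1)-h(0)$, we have $h(i)\le\min\{1,h(0)+i\Delta\}$.

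If $\Delta\ge\sigma_0/200$, then $h(1)\ge\mathbb Eh(I)+\Pr[I\ge400/\sigma_0]$. The last term has a positive limit as $L\to\infty$, so we win.

Otherwise $f(A)\ge\mathbb Eh(I)-\sigma_0/200$. Since $c(o_1)\ge\sigma_0/2$, the set $O$ splits into at most $5/\sigma_0$ parts that each fit beside $A$. Li et al. [12] give a deterministic $(1/2-\varepsilon)$-approximation for our problem with $O_\varepsilon(N)$ evaluations. Applied to $f(\cdot\mid A)$, it adds at least $\sigma_0(1-f(A))/15$, and we win again. ∎

### 3.3 Very cheap optimal nodes

*Proof of Lemma 3.* Put $\eta=N^{-1/3}$. Since $\sigma\ge1/N$, we have $\eta\le10^{-5}$. Also $\sqrt\sigma\le\eta/100$. Initially call the nodes of cost at most $2\sigma$ *fresh*. They cost at most $2\cdot10^{-5}/\eta$ in total, and those in $O$ cost at least $1/2$.

A round sweeps from $\emptyset$ to a set $A$ of cost above $1/2$, with $\lambda=1-7\eta$ on fresh nodes and $\lambda=1+\eta$ elsewhere. It then tries to complete $A$ by two sweeps, with $\lambda\equiv1-\eta/8$ and with $\lambda\equiv1+30\eta$. Afterwards the nodes of $A$ are no longer fresh. We run $O(1/\eta)$ rounds and allow each sweep $O(1/\eta)$ passes.

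Lemma 1 applies to the first sweep while the fresh nodes of $O$ cost at least $1/4$. If the fresh part of some such $A$ costs at most $1/32$, its excess is at least $\eta/4$, and the first completion wins.

Otherwise, within $64\cdot10^{-5}/\eta$ rounds, the fresh part of $O$ loses cost $1/4$. Some round therefore has $c(A\cap O)\ge40\eta$. Lemma 1 applies to its second completion, which reaches $-\ln(1-f)\ge1-\sqrt\sigma-4\eta+14\eta$. ∎

### 3.4 The remaining range

Sections 4–6 describe procedures that depend on finitely many rational constants. Let $\mathcal A_P$ run all of them, with all constants of numerator and denominator at most $P$, and with guesses of precision $1/P$.

Suppose Lemma 4 fails. Then for every $P$ there is an instance with $\sigma\le1/P$ on which $\mathcal A_P$ does not reach $-\ln(1-f)\ge1+\sigma/P$. We will pass to subsequences and exhibit one procedure, with fixed constants, that wins on all late instances. This is a contradiction.

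From now on, $o(1)$ refers to this sequence. In particular $\sigma\to0$, and guesses have relative error $o(1)$. Constants may depend on the subsequence. Put $\beta=\sigma^{1/8}$ and $\Lambda=\ln(1/\sigma)$.

## 4. STEERING THE GREEDY ALGORITHM

All states below have excess at least $-O(\sigma)$, and their coins cost at most $x/10$ in total. We assume their excess is below $3\sqrt\sigma$, since otherwise we win.

### 4.1 Spending the end of the budget

Call a state *regular* if, for all $Y\subseteq O$,

$$\mathbb Ef(O\setminus Y\mid R)\ge(1-F)\big(c(O\setminus Y)-4\beta c(Y)-\sigma^{3/4}\big). \tag{2}$$

LEMMA 5. *(a) Let $A$ be a state without coins, with $\sigma^{1/3}\le x\le\beta$. One pass finds an extension $A'$, with no smaller excess, such that every state containing $A'$ as sure entries is regular. If $A'$ has excess below $4\sigma$, the same holds for $A$.*

*(b) (Landing.) Take a coin-free extension of such a set with $x=O(\sigma)$, and a class $\mathcal C$ of nodes with $c(O\cap\mathcal C)=\Omega(1)$. While all nodes of $\mathcal C$ fit, we can keep adding nodes of $\mathcal C$, losing $o(\sigma)$ excess in total.*

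*Proof.* (a) Add every node of cost at most $\sqrt\sigma$ that has $g\ge(1+\beta)c$ when scanned. The excess grows by at least $\beta$ times the added load, so this load is $O(\sigma^{3/8})=o(x)$. At the end, $f(Y\mid A')\le(1+\beta)c(Y)(1-f(A))$ for all $Y\subseteq O$.

Any later state has $1-f(A)\le(1+2\beta)(1-F)$. Now (2) follows from $\mathbb Ef(O\setminus Y\mid R)\ge1-F-\mathbb Ef(Y\mid R)$. If $A'$ has excess below $4\sigma$, then $f(A'\mid A)=O(\sigma^{7/8})$. The term $\sigma^{3/4}$ absorbs this difference.

(b) Scan $\mathcal C$ and add nodes with $g\ge(1-\sqrt\beta)c$. If the pass ended, every node of $\mathcal C$ would have $g\le(1-\sqrt\beta/2)c$. This contradicts (2) for $Y=O\setminus\mathcal C$. ∎

### 4.2 Guided runs

Fix a small constant $\varepsilon$ and a scale $\delta\in[\sigma/2,\sigma]$. Define

$$\text{surplus}=\text{excess}-(1/2-\varepsilon)\,\delta\cdot\text{load}.$$

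Given a frequency $\omega$, an outcome $R$ has remaining budget $X=1-c(R)$ and *phase* $Z=\omega X \bmod 1$. A *guide* is a bounded function $U(X,Z)$.

A run stops as soon as $x\le x_1$, for a given $x_1\ge8\sigma$. It has a nonincreasing tolerance $\psi(x)\ge0$ and the potential

$$\Phi=\text{surplus}-\delta\,\mathbb EU(X,Z)-2\int_{x_1/2}^x(\delta\psi+\psi_0).$$

Here $\psi_0(x)=\sigma+8\beta\sigma/x+\sigma^{3/4}$ for $x<2\sqrt\sigma$, and $\psi_0(x)=0$ otherwise. Its integral is $o(\sigma)$.

**Moves.** A run has a threshold $h=O(\sigma/\Lambda)$. A move adds either one node with $h<c(v)\le\min\{\sqrt\sigma,x/2\}$, or one *bundle* of nodes of cost at most $h$. Each step takes the move that raises $\Phi$ most. If no move gains $\sigma^2/\Lambda^2$, the run is *stuck*.

**Bundles.** Let $Y$ be the set of nodes of $O$ of cost at most $h$, and let $G=\mathbb Ef(Y\mid R)/(1-F)$. For a trial density $\lambda$, scan the nodes of cost at most $h$. Add those of normalized marginal density at least $\lambda$, until they cost $h$. If they cost less, charge $h$ anyway.

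If $\lambda\le G/(c(Y)+h)$, the bundle has density at least $\lambda$. This is clear when the scan stops early. Otherwise its value is at least $G-\lambda c(Y)\ge\lambda h$. Binary search thus finds a bundle of charged cost $c\in[h,2h]$ and density at least $G/(c(Y)+h)-\sigma^2$.

**Reference weights.** In the analysis, this bundle replaces $Y$ and has weight $(c(Y)+h)/c$. Every other $o\in O$ has weight $\theta_o=1/(1+c(o))$. We always choose $h$ so that the total weight is $O(\Lambda/\sigma)$. The *drift* of the guide is

$$\mathcal D=\sum_{c(o)\le x/2}\theta_o\big[U(X-c(o),Z-\omega c(o))-U(X,Z)\big],$$

where the sum includes the bundle.

Some runs also allow coin moves. We may then *represent* $o$ by a coin of probability $\pi$, with weight $1/\pi$. It contributes at least $g(o)-c(o)$ to the weighted excess, and enters $\mathcal D$ with $\theta_o=1$.

LEMMA 6. *Suppose the nodes of $O$ not represented by coins have $\sum c(o)^2\ge(1-o(1))\delta$, and states with $x<2\sqrt\sigma$ are regular. Then the weighted sum of the gains in $\Phi$ is at least*
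$$\varepsilon\delta/3+\delta\big(\psi(x)-\mathbb E\mathcal D\big).$$
*In particular, a stuck state has $\mathbb E\mathcal D>\psi(x)$. A run lowers $\text{surplus}-\delta\,\mathbb EU$ by at most $2\delta\int\psi+o(\sigma)$.*

*Proof.* Nodes with $c(o)>x/2$ exist only if $x<2\sqrt\sigma$, and they cost at most $2\sigma/x$ in total. By (1), (2) and the bundle guarantee, the weighted gain in excess is at least $(1/2-o(1))\delta-\psi_0(x)$.

The weighted gain in load lies in $[1/2,1+h]$. By concavity, the integral term therefore gains at least $\delta\psi(x)+\psi_0(x)$. This proves the bound. At a stuck state the weighted gain is at most $O(\Lambda/\sigma)\,\sigma^2/\Lambda^2=o(\sigma)$. The last claim holds because $\Phi$ never decreases. ∎

A *plain* run has $U=\psi=0$ and $h=\sigma/\Lambda$. It never gets stuck, and it takes at most $\Lambda/\sigma$ steps.

LEMMA 7. *A state with excess at least $4\sigma$ leads to a win, provided that $x\ge\sigma^{1/4}$ or it extends a set from Lemma 5(a).*

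*Proof.* Fix the coins. If necessary, run plainly with $\delta=\sigma$ to $x\le\beta$ and pass to $A'$. Run plainly to $x\le8\sigma$. Land with the nodes of cost at most $2\sigma$, which carry at least half the cost of $O$. The result has $-\ln(1-f)\ge1+2\sigma-o(\sigma)$. ∎

**Conventions.** Every procedure applies Lemma 5(a), on the side, at its first coin-free state with $x\le\beta$. Below $\beta$, coins are held only in at most two ranges of $x$, each of bounded ratio. A step at most halves $x$, so this state has $x\ge\sigma^{1/4}$.

Every procedure also invokes Lemma 7 whenever the current state, or its extension by one node, has excess at least $4\sigma$. We may therefore assume that late states are regular and that the excess stays below $4\sigma$. In particular, **the surplus never reaches $10\delta$**, and a run takes $O(\Lambda^2/\sigma)$ steps.

LEMMA 8 (Collecting coins). *Suppose a known class contains $r_0$ nodes of $O$, all its nodes cost $O(\sqrt{\sigma/r_0})$, and $r_0\sigma\to0$. For any constant $M$, a run can acquire $2M$ coins of probability $1/2$ from the class, within load $O(1/r_0)$ and with additional loss $\varepsilon\delta$.*

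*Proof.* Add $\frac{\varepsilon\delta}{2M}(\#\text{coins}-r_0\cdot\text{load gained})$ to $\Phi$, and represent the $r_0$ nodes by such coins. Their total cost is $o(1)$; we use the lemma only when all but $o(1)$ of the cost of $O$ is in nodes of cost at least $(1-o(1))\delta$, so Lemma 6 applies. The new term has positive weighted gain. If the load gained reached $K/r_0$ first, for a large constant $K$, the surplus would reach $10\delta$. ∎

## 5. CASE 1: COSTS OFF A LATTICE

Draw $o\in O$ with probability $c(o)$. The law of $c(o)/\sigma$ has mean at most 1, so along a subsequence it converges to a law $\nu$ of mean at most 1.

With $\delta=\sigma$, a plain run to $x=O(\sigma)$ has excess at least $(1/2-\varepsilon-o(1))\sigma$. We win if we can then leave at most $\lambda\sigma$ unspent, for a constant $\lambda<1/2$.

- If $\nu[0,\lambda)>0$ for some $\lambda<1/2$, land with the nodes of cost at most $\lambda\sigma$.
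- Suppose the support of $\nu$ generates a group that is dense or has spacing below $1/2$. For some $\lambda<1/2$, the nonnegative integer combinations of finitely many support points meet every interval of length $\lambda$ beyond some $K$. Stop the run in $(2K\sigma,4K\sigma]$, and land with narrow cost classes around these points.

Otherwise the support lies in $\{d,2d,\dots\}$ and generates $d\mathbb Z$, with $d\ge1/2$. It must contain $d$. If not, the bound on the mean forces $\nu$ to be the point mass at $1=2d$, which does not generate $d\mathbb Z$. In particular $d\le1$.

## 6. CASE 2: COSTS NEAR A LATTICE

### 6.1 Setup

Put $\delta=d\sigma$. A procedure has *loss* $\lambda$ if it ends at a feasible set with $x=O(\sigma)$ and $\text{surplus}-x\ge-\lambda\delta$. Such a set has $-\ln(1-f)\ge1+(1/2-\varepsilon-\lambda-o(1))\delta$. So any loss below $1/2-2\varepsilon$ wins.

Let $\langle y\rangle\in[-1/4,1/4)$ be $y$ minus the nearest multiple of $1/2$. The function $\omega\mapsto\sum_O\langle\omega c(o)\rangle$ increases continuously, apart from downward jumps. For a small fixed $\eta$, its value at $(1\pm\eta)/\delta$ is $\pm\eta(1+O(\eta)+o(1))/\delta$. It therefore has a zero $\omega^*$ with $\omega^*\delta\to1$.

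Write $\omega^*c(o)=m_o+\langle\omega^*c(o)\rangle$, and call $o$ *odd* if $m_o\notin\mathbb Z$. Let $r$ be the number of odd nodes, and let $S=\sum_O\langle\omega^*c(o)\rangle^2$. Then

$$\sigma\sum_O\operatorname{dist}(\omega^*c(o),\mathbb Z)^2\ \to\ \int \operatorname{dist}(t/d,\mathbb Z)^2\,t^{-1}\,d\nu(t)=0,$$

so $(S+r)\sigma\to0$. Along a subsequence, $r/(S+1)$ either converges or tends to infinity. Put $q=1$ in the first case and $q=2$ in the second.

Each run has a set $O'\subseteq O$ of *ordinary* nodes, which omits $O(1)$ nodes. Put $p_o=\omega c(o)-m_o$ and $D=\sum_{O'}p_o$. Sums of the $p_o$ range over $O'$, and only ordinary nodes are bundled.

**Choice of $h$.** Each run has a width $w\le1$ and a time scale $T\in[\sigma,1]$, with $\sum p_o^2=O(w^2/T)$ and $|D|=O(w/T)$. We take $\omega h=w\sqrt{\sigma/T}/\Lambda$.

Only $O(1/\sigma)$ nodes have $m_o\ne0$, and the others have $p_o=\omega c(o)$. By Cauchy–Schwarz, the latter satisfy $\sum\omega c(o)=O(w/\sqrt{\sigma T})$. Hence the total weight is $O(\Lambda/\sigma)$. Bundling changes $D$ by $o(w/T)$ and $\sum p_o^2$ by $o(w^2/T)$.

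**Static guides.** Let $U(z)$ have period $1/i$, for $i\in\{1,2\}$, with $|U'|=O(1/w)$ and $|U''|=O(1/w^2)$. Let $j$ count the nodes that are not ordinary, together with the odd nodes if $i=1$. Taylor's theorem gives

$$\mathcal D\le-D\,U'(Z)+O\Big(\sum p_o^2/w^2+j+\sigma/x^2\Big)+o(1/T). \tag{3}$$

Here each of the $j$ exceptions, and each of the at most $4\sigma/x^2$ nodes costing more than $x/2$, contributes an error $O(1+p_o^2/w^2)$. The weights contribute $O(\sum c(o)|p_o|/w)=O(\sigma+\sum p_o^2/w^2)$.

### 6.2 Holding the phase

Let $\operatorname{saw}_i(z)\in[0,1/i)$ be $z$ modulo $1/i$. Define $W_{i,w}(z)$ as $2w$ plus a smooth average of $\operatorname{saw}_i(z-y)$ over $y\in[w/2,w]$. It satisfies the derivative bounds above, and

- $W_{i,w}(z)\ge\operatorname{saw}_i(z-y)$ whenever $|y|\le w/2$;
- $W_{i,w}(z)\le\operatorname{saw}_i(z)+2w$ whenever $\operatorname{saw}_i(z)\ge w$.

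LEMMA 9 (Hold). *There is a constant $\eta_0>0$, depending on $\varepsilon$ and $\nu$, with the following property. Let $w\le\varepsilon$ and $|\omega\delta-1|\le\varepsilon$. Take a coin-free state with remaining budget $x_0$, where*
$$x_0\ge\sigma/\eta_0,\qquad x_0\Big(\sum p_o^2/w^2+j\Big)\le\eta_0,\qquad |D|x_0=O(w).$$
*If $i=2$, assume also $x_0r\ge1/\eta_0$. Then we either finish with additional loss $W_{i,w}(\omega x_0)+O(\varepsilon)$, or learn the sign of $D$. The second outcome requires $|D|x_0>\eta_0w$.*

*Proof.* Use the guide $W_{i,w}$, with $T=x_0$ and $\psi=C(\eta_0/x_0+\sigma/x^2)$ for a large $C$. By (3), a stuck state has $-D\,\mathbb EW'_{i,w}(Z)>0$, which reveals the sign of $D$. It also has $|D|x_0>\eta_0w$. Suppose no state is stuck.

For $i=1$, run to $x\le2\sigma/\varepsilon$. The tolerance integrates to $O(\varepsilon)$. Land with $\lfloor\omega x-w/2\rfloor$ nodes from the class $|\omega c(v)-1|\le\varepsilon w/10$.

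This class carries constant cost in $O$. Indeed, $\Omega(1/\sigma)$ nodes have $m_o=1$, and only $O(\eta_0^2/(\varepsilon^2\sigma))$ of them lie outside it. The final remaining budget $x'$ satisfies $0\le\omega x'\le W_{1,w}(\omega x)+w$.

For $i=2$, put $M=\lceil\log_2(1/\varepsilon)\rceil$. Consider the nodes of cost at most $2\sqrt{\sigma/r}$ with $\omega c(v)$ within $w/(32M)$ of $1/2$ modulo 1. For small $\eta_0$, at least $r/4$ nodes of $O$ qualify. Collect $M$ pairs of coins from this class, starting at $x=\Theta(1/r)$, and continue to $x\le\varepsilon/r$.

Modulo $1/2$, all outcomes now have phase within $w/8$ of one value $z$. We want the parity that puts $z-3w/8$ in $[0,1/2)$ modulo 1. Treat the pairs in turn. If merging each remaining pair gives this parity, do so. Otherwise fix the next pair, which corrects the parity with probability $1/2$.

This fails with probability at most $\varepsilon$. On success, the new phase $z'$ satisfies, for every earlier outcome $Z$,
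$$W_{1,w/4}(z')\le\operatorname{saw}_2(z-3w/8)+w\le W_{2,w}(Z)+w.$$
Finish as for $i=1$, with width $w/4$. The odd nodes add $O(r)$ to the tolerance, over a load of at most $\varepsilon/r$. ∎

### 6.3 Finding the frequency

LEMMA 10. *Unless we win, we can find an interval of length $O(S+1)$ that contains $\omega^*$.*

*Proof.* Suppose $\omega^*$ lies in a known interval of length $4/\tau$. Run plainly to $x_0\in(\tau/2,\tau]$. At most five $\omega$ in the interval have $\omega x_0\equiv0.1\pmod1$. For each, apply Lemma 9 with $O'=O$ and $w=\varepsilon$, so that $D=\omega-\omega^*$.

A finished run has loss $0.1+O(\varepsilon)$ and wins. Otherwise the signs confine $\omega^*$ to an interval of length $1/x_0\le4/(2\tau)$, and we double $\tau$.

We have $\sum p_o^2\le2S+32\sigma/\tau^2$. So for a large constant $K$, the hypotheses of Lemma 9 hold

- with $i=1$, for $K\sigma\le\tau\le1/(K(S+r+1))$;
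- with $i=2$, for $\max\{K\sigma,K/r\}\le\tau\le1/(K(S+1))$.

Guess the first interval among $O(1)$ candidates, and traverse the first range. If $q=2$, guess a subinterval among $O(1)$ candidates, and traverse the second range as well. ∎

### 6.4 A diffusing phase

When the $p_o$ are small, the phase behaves like a Brownian motion, which would give loss exactly $1/2$. We do better by reducing its variance where the guide is convex.

Let $\ell,T\in(0,1]$, with $\ell=1$ or $T=1$, and with $\sigma/T\to0$. Put $s=\ell/\sqrt T$. For a constant $\varepsilon'$, call an ordinary node *irregular* if $|p_o|>\varepsilon'\ell$. Assume:

1. $\sum p_o^2=(1+o(1))s^2$, $D=o(\ell/T)$, and $\sum_{\text{irregular}}(1+p_o^2/\ell^2)=o(1/T)$.
2. If $q=1$, there are $(\rho+o(1))/T$ odd ordinary nodes, where $\rho=0$ unless $\ell=1$. If $q=2$, put $\rho=0$.
3. The initial phase is 0, or $T\to0$.

Nodes that are not ordinary do not move the phase here; Section 6.6 arranges this.

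LEMMA 11. *There is $g_0>0$, depending only on $\alpha$ and $\rho$, such that the following holds for small $\varepsilon$, and then small $\varepsilon'$ and $\eta$. A run from the empty state to $x\le\eta T$ ends at a phase $z$ with*
$$\text{surplus}-\delta\,W_{q,\varepsilon\ell}(z+\xi)\ge-(1/2-g_0+O(\varepsilon))\,\delta\qquad\text{for all }\xi\in[-\varepsilon\ell,\varepsilon].$$

*Proof.* **The guide.** Use coordinates $t=X/T$ and $y=z/\ell$. Let $\Gamma$ be standard normal, let $\Pi$ be Poisson with mean $\rho t$, and put
$$u=\mathbb E\operatorname{saw}_q\big(z-3\varepsilon\ell+\ell\sqrt{t+\varepsilon^3}\,\Gamma+\Pi/2\big).$$
Then $u_t=\mathcal Lu$, where $\mathcal Lu=u_{yy}/2+\rho\,(u(z+1/2)-u(z))$.

For $q=2$, take $U=u$. For $q=1$, fix a small constant $\tau$. Let $\chi\in[0,1]$ be a nonzero smooth function, periodic in $z$, supported on $t\in[\tau,2\tau]$, $y\in[\sqrt\tau,2\sqrt\tau]$. Let $H$ solve $H_t=\mathcal LH+\chi$ with zero initial value, and take $U=u-\kappa_1H$.

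On the larger box $t\in[\tau/2,3\tau]$, $y\in[\sqrt\tau/2,3\sqrt\tau]$, the jump of the sawtooth at 0 gives $u_{yy}=\Omega(1/\tau)$. Choose $\tau$, and then $\kappa_1\le1$, so that $U_{yy}\ge5\gamma$ there, where $\gamma=8/\alpha$.

Initially $u=1/(2q)+O(\varepsilon)$, by symmetry or because $t\to\infty$. Positivity of the heat kernel gives $\kappa_1H\ge g_0$ initially, for some $g_0\in(0,1/4)$ independent of $\varepsilon$. So the initial guide is at most $1/2-g_0+O(\varepsilon)$.

At the end, $H=0$. With probability $1-O(\varepsilon)$, the argument of the sawtooth is $z$ shifted left by between $2\varepsilon\ell$ and $4\varepsilon\ell$. Since $\operatorname{saw}_q(a+b)\le\operatorname{saw}_q(a)+b$ for $b\ge0$, we get $U\ge W_{q,\varepsilon\ell}(z+\xi)-O(\varepsilon)$.

**The drift.** The oscillation of $U$ in $z$, and its derivatives of orders 1 to 3 in $(t,y)$, are at most $Ce^{-t}$. Here $C$ depends on $\varepsilon,\tau,\rho$, but not on $\ell$, $T$ or $\varepsilon'$.

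Expand each increment to first order in $c(o)/T$ and to second order in $p_o/\ell$. The main terms sum to $(-U_t+\mathcal LU)/T$. This is $\kappa_1\chi/T$ for $q=1$, and 0 for $q=2$. Up to the factor $Ce^{-t/3}$, the errors are:

- $O(\varepsilon'/T)$ from third-order terms, and from the $p_o$ of odd nodes when $q=1$;
- $o(1/T)$ from $D$, the bundle, irregular nodes, and nodes costing more than $x/2$;
- $o(1/T)$ from the weights and all remaining terms involving $c(o)/T$, by Cauchy–Schwarz and $\sigma/T\to0$.

A tolerance $\psi=O(C\varepsilon')\,T^{-1}e^{-x/(4T)}$ covers these errors, and it integrates to $O(\varepsilon)$. For $q=1$ it remains to pay for $\kappa_1\chi/T$.

**Pairing.** Consider the regular ordinary nodes that are not odd or bundled, and that satisfy $|p_o|\ge s/(4\sqrt N)$ and $c(o)\le4\sqrt\sigma\,|p_o|/s$. Each of the last two conditions discards at most $s^2/16$ of $\sum p_o^2$, so at least $s^2/2$ remains.

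These nodes span at most $\frac12\log_2N+3$ dyadic scales of $|p_o|$. Guess a band of $\lceil\alpha\log_2N\rceil$ scales that carries at least $\alpha s^2/2$. Classify all nodes meeting the same conditions by the sign and scale of the residue $p_v$ of $\omega c(v)$ modulo 1.

While $x/T\in[0.8\tau,2.5\tau]$, allow the following moves for a node $v$ in the band.

- If its class holds no coin, add $v$ as a coin of probability $1/2$.
- If its class holds a coin $a$, replace that coin by a sure $a$, or by a sure $v$. These two moves get reference weight 1 each.

Add the bonus $\delta\frac\gamma4\sum_{\text{coins}}p_a^2/\ell^2$ to $\Phi$. The coins cost $O(\sqrt{\sigma T})=o(T)$ in total, and they spread $y$ by $O(\varepsilon')$. Fix them once $x<0.8\tau T$, which forfeits only the negligible bonus.

Suppose some outcome lies in the support of $\chi$. Represent the band nodes of $O$ by these moves. This gives up at most $\delta/2$ in Lemma 6.

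A first coin $v$ earns the bonus $\delta\gamma p_v^2/(4\ell^2)$. The two replacement moves amount to adding $v$ as a coin and merging it with $a$. Merging lowers $\mathbb EU$ by a quarter of the mixed second difference of $U$. This is at least $\gamma p_ap_v/\ell^2$, because the shifts in $t$ are $o(1)$ times those in $y$. After losing the bonus of $a$, the gain is still at least $\delta\gamma p_v^2/(4\ell^2)$, since $p_a/p_v\in[1/2,2]$.

With weight 2, the band thus earns at least $\delta\gamma\alpha/(4T)=2\delta/T$. This pays for both $\delta/2$ and $\delta\kappa_1/T$, so the run is never stuck. ∎

### 6.5 Unbounded variance

Suppose $S\to\infty$, and take $O'=O$. By Lemma 10 and a guess, we know $\omega=\omega^*+o(S)$. This moves the vector $(p_o)$ by $o(S\sqrt\sigma)=o(\sqrt S)$ in norm.

**Small residues.** Suppose that, for every fixed $\zeta>0$, only $o(S)$ nodes have $|p_o|>\zeta$. Apply Lemma 11 with $\ell=1$ and $T=1/S$, and then Lemma 9 with $i=q$ and $w=\varepsilon$. Its hypotheses hold for small $\eta$. The loss is $1/2-g_0+O(\varepsilon)$, so we win.

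**Large residues.** Otherwise, along a subsequence, there is a point $\bar p\notin\frac12\mathbb Z$ such that every neighborhood of it modulo 1 contains $\omega c(o)$ for $\Omega(S)$ nodes. Half of these nodes cost $O(\sqrt{\sigma/S})$.

The multiples of $\bar p$ form a group with at least three elements. So, for some $i_0$, the points $0,\bar p,\dots,i_0\bar p$ meet every arc of length $0.35$. Choose $M$ so that a lazy simple random walk visits each given point of $\{0,\dots,i_0\}$ within $M$ steps with probability at least $0.98$.

In a plain run, starting at $x=\Theta(1/S)$, collect $M$ pairs of coins within $0.001/M$ of $\bar p$. Continue to $x\le\eta/S$.

Fix the pairs one at a time. The number of nodes obtained, minus the number of pairs fixed, is a lazy simple random walk. Stop when merging each remaining pair would put the phase in $[0.04,0.41]$, and do so. This succeeds with probability at least $0.98$. Lemma 9, with $i=q$ and $w=\varepsilon$, then gives loss at most $0.43+O(\varepsilon)$.

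### 6.6 Bounded variance

Suppose $S=O(1)$. If $q=1$, let $O_0$ be $O$ without its $O(1)$ odd nodes. If $q=2$, let $O_0=O$.

Given $O_i$, put $\omega_i=\sum_{O_i}m_o/c(O_i)$. The residues $\omega_ic(o)-m_o$ sum to zero over $O_i$. Let $s_i$ be their Euclidean norm and $\pi_i$ their largest absolute value. Remove a node attaining $\pi_i$ to get $O_{i+1}$.

For fixed $i$, we have $\omega_i=\omega^*+O(1)$, $s_i=O(1)$ and $|\omega_{i+1}-\omega_i|\le2\pi_i$. Changing the frequency by $y$ moves the residues by at most $|y|\sqrt\sigma$ in norm. Hence

$$s_{i+1}\le\sqrt{s_i^2-\pi_i^2}+o(\pi_i),\qquad \pi_{i+1}\le(1+o(1))\pi_i. \tag{4}$$

Also $s_i\ge1/B'$, because $O_i$ contains two nodes with $m_o=1$ and different costs.

Fix an index $I$, to be chosen below, and let $O'=O_I$. Call the remaining nodes $o_1,\dots,o_J$ *outliers*. Each gets a slot. We guide the *ordinary phase* $\tilde z$, which is $-\omega$ times the cost of all entries outside the slots. In (3) we then have $j=0$.

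LEMMA 12 (Slots). *Let $\eta>0$. Consider a run that starts at load at most $2\eta$, stops at $x\le\eta$, and has sufficient tolerance for the ordinary nodes. With additional loss $O(\varepsilon)$, it can fill each slot with $O(1)$ coins, each of probability at most $\eta$, of total probability in $[1-4\eta,1]$. An outcome with $N_j\le2$ nodes in slot $j$ satisfies*

$$\omega X\in\tilde z+(\omega-\omega_I)c(O')+\sum_j(1-N_j)\,\omega c(o_j)+[0,2J\eta]\pmod{1/q}. \tag{5}$$

*Proof.* For each $j$, guess an arc of length $\eta$ that contains $\omega c(o_j)$ modulo 1. Let $u_j$ be the total probability in slot $j$, and let $u$ be the load gained. Subtract $K\delta\sum_j(u_j-u)^2$ from $\Phi$. Choose $K$ so large that $|u_j-u|>\eta/2$ would force surplus $10\delta$.

Represent $o_j$ by a coin of probability $1/L$. In the weighted sum, $u_j$ grows by 1 and $u$ by $1+o(1)$. The new term therefore costs at most $KJ\delta(2/L+o(1))$, which is below $\varepsilon\delta$ for large $L$. Add $\varepsilon$ to $\psi$.

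Make only ordinary moves until the run is stuck. By Lemma 6, the coin of some $o_j$ then raises $\Phi$. Guess $j$. Among the nodes of cost at most $\sqrt\sigma$ in its arc whose coin raises $\Phi$, add the leftmost, and resume. This happens at most $JL$ times.

Each added node $a$ has $\omega c(o_j)-\omega c(a)\in[0,\eta]$ modulo 1. Now (5) follows from $c(O)=1$ and $\omega_Ic(O')\in\frac1q\mathbb Z$. ∎

A *clamp* of width $w$ is a static guide of period $1/q$ with values in $[0,20]$. It vanishes at the starting phase and equals 20 at distance $w$ or more. A run guided by a clamp, with small loss, keeps the phase within $w$ of its start. Otherwise the surplus would exceed $10\delta$.

LEMMA 13. *Unless we win, we can find an interval of length $O(s_I)$ that contains $\omega_I$.*

*Proof.* By Lemma 10, we start with $\omega_I\in[\omega-\Delta,\omega+\Delta]$ and $\Delta=O(1)$. We shrink this interval while $\Delta\ge Ks_I$, for a large constant $K$.

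Run from the empty state until the load reaches $\eta$, with a clamp of width $w=\eta\Delta/100$ and no slots. Each outlier has $g-c\le5\sigma$, or Lemma 7 would apply. So leaving the outliers out of the reference sum costs $O(J)$ in tolerance. We also have $\sum p_o^2\le w^2$.

By (3), with tolerance $O(J+1)$, a stuck state reveals the sign of $D=(\omega-\omega_I)c(O')$. This halves the interval.

Otherwise the run ends with loss $O((J+1)\eta)$. If $\omega-\omega_I\ge\Delta/4$, its ordinary phase at frequency $\omega_I$ lies in $[\eta\Delta/5,3\eta\Delta]$ modulo $1/q$.

On a side branch, guess $\omega_I$ within $o(w)$, continue with a clamp of width $w$ and Lemma 12, and merge each slot. By (5), the phase then lies in $[w,0.05]$ with probability at least $1-4J\eta$. Lemma 9 wins from there.

So we may assume $\omega_I>\omega-\Delta/4$. In both cases $\Delta$ shrinks by a factor of at most $5/8$, and $O(\log B')$ steps suffice. ∎

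After a further guess, we know $\omega=\omega_I+o(s_I)$. Pass to a subsequence along which $\pi_i/\min\{s_i,1\}$ converges for every $i$. There are two possibilities.

**The limits have infimum zero.** Choose $I$ so that its limit is below $\varepsilon'$. Then no ordinary node is irregular. Apply Lemma 11 with $\ell=\min\{s_I,1\}$ and $T=\ell^2/s_I^2$, filling the slots by Lemma 12 and stopping at a small constant $x$.

Merge each slot. With probability $1-O(J\eta)$ every slot yields one node, and (5) gives an offset $\xi\in[-\varepsilon\ell,\varepsilon]$. Lemma 9, with $i=q$ and $w=\varepsilon\ell$, gives total loss $1/2-g_0+O(\varepsilon)$.

**The limits are bounded away from zero.** By (4), $\pi_i$ and $s_i$ are comparable and decay geometrically. For a suitable $I$, four of the nodes removed from $O_0$ therefore have residues of absolute values $a_1,\dots,a_4$ with
$$a_1\le\varepsilon,\qquad a_{i+1}\le a_i/10,\qquad s_I\le\varepsilon a_4.$$
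By (4), passing to the frequency $\omega$ changes these residues by factors $1+o(1)$.

Run Lemma 12 with a clamp of width $w=a_4/10$. Treat the four slots from the smallest residue to the largest. In each, split the coins into two groups of probability $1/2-O(\eta)$, and merge the two groups independently.

Call the result *favorable* if it has no node when the residue is positive, or two nodes when it is negative. This has probability $1/4-O(\eta)$. Stop at the first favorable result, and merge each untreated slot.

With probability at least $1-(3/4)^4-O(J\eta)>0.67$, some result is favorable and each untreated slot yields one node. The favorable term of (5) then exceeds the smaller ones and the width of the clamp. So the phase lies in $[w,O(\varepsilon)]$ modulo $1/q$. Lemma 9 gives total loss at most $0.33+O(\varepsilon)$.

We have now won in every case, which is the contradiction sought in Section 3.4.

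### 6.7 Number of evaluations

A procedure makes an absolute number of guesses with $O(\log B')$ candidates. Its other guesses have $O(1)$ candidates in total. For each choice it performs $O(\log B')$ runs of $O(\Lambda^2/\sigma)$ steps, and a step computes $O(N\log B')$ values of $F$.

At most $2\alpha\log_2N+O(1)$ coins are held at once, so a value of $F$ takes $O(N^{2\alpha})$ evaluations. A branch that exceeds these bounds comes from a wrong guess and is abandoned. This completes the proof of Lemma 4, and of Theorem 1. ∎

## 7. DISCUSSION AND RELATED WORK

### 7.1 Scope of the result

Theorem 1 bounds evaluations only. Its constants come from a compactness argument and are not computed, so the algorithm is no practical substitute for CELF. The dependence on $\log B$ means that the $O(n^2)$ bound of [8] remains the better one for costs of very high precision.

Evaluating infeasible sets cannot be avoided. With feasible sets alone, any ratio above $1/2$ needs $\Omega(n^2)$ evaluations [17].

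### 7.2 Related work

**Greedy algorithms.** The ratio $1-1/e$ for unit costs is due to Nemhauser et al. [15], and no constant improvement is possible with polynomially many evaluations [14]. Theorem 3 of [11] extends a result of Khuller et al. [9]. Baliga et al. [3] showed that the exact ratio of that algorithm is about $0.42944$. The ratio $1/2$ is attainable with $O(nk)$ evaluations [17], and $1/2-\varepsilon$ with $O_\varepsilon(n)$ [12].

**The exact ratio.** Sviridenko [16] reached $1-1/e$ with $O(n^5)$ evaluations. This was reduced to $O(n^4)$ in [7, 10] and to $O(n^2)$ by Jiang et al. [8], the work closest to ours. Their modified density rule exploits the same second-order gain as (1). They also combine temporary bonuses with discarding nodes, which resembles the fresh nodes of Lemma 3.

**Fractional methods.** Ene and Nguyen [5] obtain $1-1/e-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ evaluations. From them we take the ideas of keeping few fractional entries, and of choosing the cheapest node that meets a guessed gain. The first half of the proof of Lemma 2 adapts their method.

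Merging is the basic step of pipage rounding [1, 4], and thresholded passes follow [2]. That the ratio improves when the budget is a noticeable share of the total cost is known from [6]. The expansion in Lemma 11 follows Lindeberg's method [13].

## 8. CONCLUSIONS

For positive integer costs, the ratio $1-1/e$ can be guaranteed deterministically with $O_\alpha(n^{1+\alpha}\min\{k,n^{2/3}\}\operatorname{polylog}B)$ evaluations. The gain from taking discrete steps pays for the unspent budget, once that budget is steered.

For polynomially bounded integer costs, the deterministic query exponent now lies between $4/3$ and $5/3$. Determining it, and removing the dependence on $B$, remain open.
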